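\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Exact Thresholds for Stability and Convergence\\ of Uncapped P2P Networks Under Greedy Peering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node in a peer-to-peer network can try to hear from the miners sooner by repeatedly sampling a new peer and discarding the worst of its $d$ outgoing connections. Kiffer and Rajaraman modeled this behavior and proved that the edges among $m$ miners stabilize when $m\le d$. They left convergence for larger $m$ open.

We settle the question for every $m$ and all four of their tie-breaking rules, for networks with $d\ge3$, $n>2d^2$ nodes, no inbound cap, and a random order of sampling. Under FIFO or random tie-breaking, the miners stabilize from every initial state exactly when $m\le 2d-1$. Under LIFO the threshold is $d+2$, and under a global ordering it is $d+1$ or $d+2$, depending on the ordering. For the last two rules, the whole network stabilizes from every initial state exactly when $m\le d-1$, while a fully stable network exists exactly when $m\le d(d+1)/2$. This quadratic threshold corrects the previously stated value $2d-1$. We also show that under a global ordering all but at most $d(d-1)/2$ edges stabilize for every $m$, and that for fixed $d$ and $m\ge3$ stabilization can take $\Omega(n^{m-2})$ expected rounds.
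\end{abstract}

\section{Introduction}

Blocks in a cryptocurrency network originate at a subset of the nodes, the \emph{miners}, and spread by gossip. Every participant therefore has a reason to keep peers that are close to the miners and to replace the rest. Kiffer and Rajaraman~\cite{KR} capture this with the \emph{Single-Exploratory-Greedy} protocol. Each of $n$ nodes holds $d-1$ outgoing edges. In every round it adds one more at random, and then drops the out-neighbor whose average distance to the $m$ miners is largest. Ties are broken by age (FIFO or LIFO), at random, or by a global ordering of the nodes.

A topology is \emph{miner-stable} if the edges between miners never change again, and \emph{network-stable} if no edge does. Kiffer and Rajaraman prove that miner stability is reached from every initial state when $m\le d$. Under LIFO or a global ordering, they prove the same for network stability when $m<d$. For larger $m$ they expect stable topologies to be hard to reach, and they leave the matter open~\cite[Section~4.3]{KR}. We address three questions:
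\begin{enumerate}
\item How many miners can a stable topology have?
\item For which $m$ does every execution end in a stable topology?
\item How much of the network settles when full stability fails, and how long can stabilization take?
\end{enumerate}

\subsection{Our results}

All results assume $d\ge3$, $n>2d^2$, unbounded in-degree, and that nodes sample peers in a fresh random order each round. Our main result, Theorem~\ref{thm:main}, answers the first two questions with necessary and sufficient conditions, listed in Table~\ref{tab:main}.

\begin{itemize}
\item \textbf{Conditions for stability:} Under LIFO or a global ordering, \emph{a network-stable topology exists if and only if $m\le\binom{d+1}{2}$}. Lemma~4.8 of~\cite{KR} asserts that none exists for $m\ge2d$; we give a counterexample for each $m$ with $2d\le m\le\binom{d+1}2$. For $d=8$, the largest possible number of miners is thus $36$ rather than $15$. Above the threshold we determine the miner edges of every miner-stable topology. Such a topology exists exactly when there are at least $d/2$ non-miners, a condition missing from Lemma~4.5 of~\cite{KR}.

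\item \textbf{Reaching stability:} Under FIFO or random tie-breaking, \emph{the miners stabilize from every initial state whenever a miner-stable topology exists}. This extends the known range from $m\le d$ to $m\le2d-1$. Under the other two rules, existence does not imply convergence. Miner stability is guaranteed exactly up to $m=d+2$ for LIFO, and up to $d+1$ or $d+2$ for a global ordering. Network stability is guaranteed exactly up to $m=d-1$. Past these thresholds, some initial states cannot reach a stable topology at all.

\item \textbf{Partial stability and time:} Under a global ordering, \emph{all but at most $\binom d2$ edges of the network stabilize}, for every $m$ and every initial state (Corollary~\ref{cor:almost}). When $m\le d$, or when $m\le 2d-1$ under FIFO or random tie-breaking, the miners stabilize in expected time polynomial in $n$ for fixed $d$ (Proposition~\ref{prop:clique}). For every rule and fixed $d$ and $m\ge3$, some initial states need $\Omega(n^{m-2})$ expected rounds (Proposition~\ref{prop:slow}).
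\end{itemize}

\section{Related Work}

The closest work is~\cite{KR}, and we know of no later improvement of its results on this protocol. Besides the model, we take from it the event in which all miners connect to one node, the construction in which all miners attach to a clique of $d-1$ miners, and the idea of securing miners one at a time in a fixed order. Our lexicographic arguments are a form of this last idea. Proposition~\ref{prop:fifo} and the case $m<d$ of Corollary~\ref{cor:almost} are results of~\cite{KR}, which we reprove to keep the classification self-contained. Their convergence proof relies on the fact that, for $m\le d$, a miner never has to choose among $d$ peers of minimum score. Handling that choice is the main difficulty for larger $m$.

The protocol was inspired by Perigee, due to Mao et al.~\cite{perigee}, which selects peers by observed delivery times. The recent SCRamble overlay~\cite{scramble} combines scoring of peers with latency measurements and random links. Terelius et al.~\cite{gradient} prove convergence for an overlay in which nodes sample random peers and compare their utility values. In our setting, a node's value is a function of the changing graph. K\"onig and Tessone~\cite{KT} study rewiring driven by centrality and obtain nested networks with hubs, in a model without a fixed out-degree.

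In the literature on network formation, Jackson and Watts~\cite{JW} study sequences of improving moves, which may end in a stable network or cycle. Kawald and Lenzner~\cite{KL} exhibit network creation games with initial states from which no improving sequence reaches stability. Our negative results are of this kind. Finally, we use the classical technique of balancing an orientation by reversing directed paths; see~\cite{frank}.

\section{Model}

We follow the uncapped model of~\cite{KR}. There are $n$ nodes, including a set $M$ of $m\ge1$ miners. Throughout,
\[
d\ge3,\qquad n>2d^2,\qquad k=d-1,\qquad \mu=\binom{d+1}{2}=\binom{k+2}{2}.
\]
A \emph{topology} is a loopless directed graph with at most one edge on each pair of nodes and with all out-degrees equal to $k$. Adjacency and distance ignore directions. A \emph{miner edge} is an edge between two miners. A \emph{state} is a topology together with the order, by age, of each node's out-edges. A round from state $G$ has three steps.
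\begin{enumerate}
\item The nodes take turns in a uniformly random order. A node that has a non-neighbor at its turn \emph{explores} a uniformly random one, that is, adds an edge to it. Call the result $G^+$. The edges of $G$ are \emph{old} and the others are \emph{new}.
\item Each node $v$ receives the score $s(v)=\sum_{u\in M}\operatorname{dist}_{G^+}(v,u)$, possibly infinite. This is $m$ times the score in~\cite{KR}.
\item Each node that explored now has $k+1$ out-edges, and drops one whose head has the largest score. The other nodes drop nothing.
\end{enumerate}
The order in step~1 is called arbitrary in~\cite{KR}; the simulations there randomize it, and the convergence proof selects a convenient one. Except in the time bounds, we use only that every order has positive probability.

\begin{definition}[Tie Breaker Rule]
Among the edges tied in step~3, \emph{FIFO} drops the oldest, \emph{LIFO} the newest, and \emph{Random} a uniformly random one. \emph{Global-Ordering} drops the one whose head is lowest in a fixed ranking of all nodes. For the first three rules we fix an arbitrary ranking, used only to name nodes.
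\end{definition}

\begin{definition}[Stability and Inevitability]
A state is \emph{network-stable} if every state reachable from it has the same edges, and \emph{miner-stable} if every such state has the same miner edges. Either kind of stability is \emph{inevitable} if it is reached with probability one from every initial state.
\end{definition}

The states form a finite Markov chain. Stability is therefore inevitable if and only if every recurrent class contains a stable state. We also use that a quantity that cannot decrease on a recurrent class is constant on it.

A \emph{hub} is a miner adjacent to all other miners. A node is \emph{universal} if it is adjacent to all other nodes. A universal node does not explore, and so it drops nothing.

We often \emph{prescribe} explorations: some nodes go first, and each explores a specified non-neighbor. This has positive probability, provided that no two nodes are told to explore each other. The following case is the Minimum-Score-Event of~\cite{KR}.

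\begin{definition}[Boosting]
To \emph{boost} a node $v$ is to prescribe that every other miner not adjacent to $v$ explores $v$.
\end{definition}

\begin{lemma}[Basic Facts]\label{lem:basic}
The following hold in every round.
\begin{enumerate}
\item[(a)] Hubs of $G^+$ have score $m-1$, and all other nodes have score at least $m$. So a node drops an edge to a hub of $G^+$ only if all its $k+1$ out-neighbors are hubs of $G^+$. In particular, a state in which the miners form a clique is miner-stable.
\item[(b)] Under LIFO, an old edge $u\to w$ is dropped only if $u$ explored a node of score less than $s(w)$. So old edges into hubs of $G^+$ survive.
\item[(c)] Under Global-Ordering, if one of the top $k$ miners is a hub of $G^+$, then all edges into it survive, old or new.
\item[(d)] Under LIFO or Global-Ordering, a node keeps its old edges if their heads are all hubs and outrank every miner that the node could explore.
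\item[(e)] At most $k$ nodes of $G$ have fewer than two non-neighbors.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a), (b) and (d) follow directly from steps~2 and~3. Part (c) follows from (a), because the lowest of $k+1$ miners is not among the top $k$. For (e), note that in a set of $N$ nodes,
\begin{equation}\label{eq:pairs}
\text{a subset of size $j$ meets exactly } jN-\tbinom{j+1}{2} \text{ pairs.}
\end{equation}
If $k+1$ nodes each had at most one non-neighbor, then $(k+1)n-\mu-(k+1)\le kn$. This gives $n\le\mu+d\le2d^2$, a contradiction.
\end{proof}

We refer to these facts as (a)--(e).

\section{Theoretical Analyses}

\begin{theorem}[Stability Thresholds]\label{thm:main}
Let $d\ge3$, $n>2d^2$ and $1\le m\le n$. For the uncapped protocol with a random order of exploration, each condition in Table~\ref{tab:main} is necessary and sufficient.
\end{theorem}

\begin{table}[ht]
\centering\small
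\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{\textbf{miner stability}}&\multicolumn{2}{c}{\textbf{network stability}}\\
&possible&inevitable&possible&inevitable\\
\midrule
LIFO&$m\le\binom{d+1}2$ or $n-m\ge\frac d2$&$m\le d+2$&$m\le\binom{d+1}2$&$m\le d-1$\\
Global-Ordering&$m\le\binom{d+1}2$ or $n-m\ge\frac d2$&$m\le d+1+\chi$&$m\le\binom{d+1}2$&$m\le d-1$\\
FIFO, Random&$m\le2d-1$&$m\le2d-1$&never&never\\
\bottomrule
\end{tabular}
\caption{``Possible'' means that a stable state exists. Here $\chi=1$ if every miner outranks every non-miner, and $\chi=0$ otherwise.}
\label{tab:main}
\end{table}

We treat existence in Section~\ref{sec:exist} and inevitability in Section~\ref{sec:reach}, where the proof of the theorem is completed. Section~\ref{sec:time} gives the lower bound on time.

\subsection{Existence of Stable Topologies}\label{sec:exist}

We start with the two rules under which a new edge can always win a tie.

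\begin{proposition}[FIFO and Random, from~\cite{KR}]\label{prop:fifo}
Under FIFO or Random, the miners of a miner-stable state form a clique, so that $m\le2d-1$. No state is network-stable.
\end{proposition}
\begin{proof}
Suppose that a node $u$ is not adjacent to a miner $v$. Boost $v$ and let $u$ explore $v$. Then $v$ has minimum score, and $u$ keeps the new edge with positive probability. Hence miner stability requires a clique, and $\binom m2\le km$ gives $m\le2k+1$.

For the same reason, all miners in a network-stable state are universal, and all non-miners have score $m$. A node that is not universal explores a non-miner. All its $k$ out-neighbors must be miners, since otherwise a tie could remove an old edge. By (e), the miners are then exactly $k$ in number and are the only universal nodes. Every non-miner points to all of them, so their $k^2$ out-edges lie inside $M$. This is impossible.
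\end{proof}

For LIFO and Global-Ordering, both our stable networks and our obstructions to convergence come from one family of states. For $m\ge k$, let $K$ be the set of the top $k$ miners.

\begin{definition}[Anchored State]
A state is \emph{anchored} if every node of $K$ is universal. For $u\notin K$, let $f(u)$ be the number of edges from $K$ to $u$. Then $u$ has $k-f(u)$ edges into $K$ and $f(u)$ other out-edges, which we call \emph{free}.
\end{definition}

Under LIFO or Global-Ordering, the edges meeting $K$ in an anchored state never change. Indeed, the nodes of $K$ do not explore, and edges into $K$ survive by (b) or (c). Thus the state stays anchored, with the same $f$. The number of free edges is $\sum_u f(u)=k^2-\binom k2=\binom d2$.

To construct an anchored state, we put a transitive tournament on $K$, which leaves its nodes with $1,2,\dots,k$ further out-edges. We then choose the heads of these edges and of the free edges. In particular, we can have $f=1$ on any $\binom d2$ nodes outside $K$. In each construction below, $f=0$ wherever it is not specified.

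\begin{lemma}[Stable Networks with Quadratically Many Miners]\label{lem:construct}
Under LIFO or Global-Ordering, a network-stable state exists whenever $d\le m\le\binom{d+1}2$.
\end{lemma}
\begin{proof}
Let $c$ be the highest-ranked miner outside $K$. There are $m-d\le\binom d2$ other miners outside $K$. Choose a set $T$ of $\binom d2$ nodes outside $K\cup\{c\}$ that contains them all. Take the anchored state with $f=1$ on $T$ and all free edges pointing to $c$. Then $c$ is a hub.

A node of $T$ is adjacent to all of the top $k+1$ miners and points only to them. Every other node outside $K$ points to all of $K$. By (d), no node changes its edges.
\end{proof}

This network is stable for every order of exploration. The proof of~\cite[Lemma~4.8]{KR} overlooks it because that proof requires stable edges to lead to nodes of low score. An edge leaving a universal node can lead anywhere.

\subsubsection{Stable topologies above the threshold}

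The construction has $k+1$ hubs. We show that this is impossible for $m>\mu$. Some care is needed because a miner with a single non-neighbor is a hub of every $G^+$, even if it is not a hub of $G$.

\begin{proposition}[Structure for Large $m$]\label{prop:structure}
If $m>\binom{d+1}2$, then every miner-stable state has exactly $d-1$ hubs, and every other miner points to all of them.
\end{proposition}
\begin{proof}
Let $F$ be the graph of non-adjacent pairs of miners, and let $|F|$ be its number of pairs. Since $m\ge\mu+1\ge2k+3$, we have
\begin{equation}\label{eq:many}
|F|\ge\tbinom m2-km\ge m.
\end{equation}
Call a pair of $F$ \emph{forced} if one of its ends has no other non-neighbor in the whole network. Let $\varphi$ be the number of forced pairs, and let $F^*$ consist of the remaining pairs. Let $B$ be the set of miners that lie in a pair of $F^*$, and let $A=M\setminus B$. A miner with only one non-neighbor lies in $A$. Hence $\varphi\le|A|$, and $\varphi\le k$ by (e). By~\eqref{eq:many}, $F^*$ is not empty. It is not a star either, since that would give $|F|\le|B|-1+|A|=m-1$.

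\medskip\noindent\textbf{1. If $uv\in F$ and $u\to w$, then $w$ is a miner and lies in no pair of $F^*$ other than $wv$.}
Whenever $v$ is boosted, stability makes $u$ drop its new edge to $v$. By (a), $w$ is then a hub of $G^+$. Suppose that $wz\in F^*$ with $z\ne v$. Each of $w,z$ that is not adjacent to $v$ explores $v$ in the boost. To each of them that is adjacent to $v$, prescribe a non-neighbor outside $\{w,z\}$; one exists because $wz$ is not forced. These prescriptions are compatible, and they leave $w$ and $z$ non-adjacent in $G^+$. This is a contradiction.

\medskip\noindent\textbf{2. Every miner that is not a hub points only to $A$.}
Suppose first that $u\to w$ with $u,w\in B$, and take $uv\in F^*$. By step~1, the only pair of $F^*$ at $w$ is $wv$. The same holds with any other $F$-neighbor of $u$ in place of $v$, so $v$ is the only $F$-neighbor of $u$. Each $y\in B\setminus\{u,v\}$ is therefore adjacent to $u$. If $u\to y$, step~1 shows that $yv$ is the only pair of $F^*$ at $y$. If $y\to u$, step~1 applied to $y$ shows that every $F$-neighbor of $y$ equals $v$. Hence $F^*$ is a star, a contradiction.

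So $B$ spans no edge, and $F^*$ is the complete graph on $B$. As it is not a star, $|B|\ge3$. Every node of $B$ thus lies in at least two pairs of $F^*$, and step~1 proves the claim. In particular, $|A|\ge k$.

\medskip\noindent\textbf{3. $|A|\le k+1$.}
All pairs of $F$ that meet $A$ are forced. If $|A|\ge k+2$, count the miner edges meeting $k+2$ nodes of $A$. By~\eqref{eq:pairs}, $(k+2)m-\binom{k+3}2-k\le km$. But
\[
2m-\tbinom{k+3}2-k\ \ge\ 2(\mu+1)-\tbinom{k+3}2-k\ =\ \tfrac12(k^2-k+2)\ >\ 0 .
\]

\noindent\textbf{4. $|A|\ne k+1$.}
Suppose that $|A|=k+1$. Counting the miner edges meeting $A$ gives
\begin{equation}\label{eq:tight}
(k+1)m-\mu-\varphi\le km,
\end{equation}
so $\varphi\ge m-\mu\ge1$. By step~2, a non-hub in $A$ points to all other nodes of $A$, so $A$ contains at most one non-hub. It follows that $A$ contains exactly one non-hub $z$, that $z$ has a single non-neighbor, and that $\varphi=1$. Thus $m=\mu+1$ and~\eqref{eq:tight} is an equality. In other words, every out-edge of a miner is a miner edge.

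By (e), some $c\in A$ has at least two non-neighbors. Then $c\ne z$, so $c$ is a hub and has a non-neighbor $p\notin M$. Since $z\to c$, the node $c$ has at most $k-1$ out-neighbors in $A$, and so it points to some $y\in B$. As $|B|=\binom{k+1}2+1\ge4$, we can choose distinct $y_1,y_2,y_3\in B\setminus\{y\}$.

Boost $p$, and let each $y_i$ that is already adjacent to $p$ explore $y_{i+1}$, with indices modulo~$3$. No $y_i$ explores $y$, and $y$ explores at most one of them. Hence $s(y)\ge m+1>m=s(p)$. So $c$ keeps its edge to $p$ and drops a miner edge, contradicting stability.

\medskip
We conclude that $|A|=k$. A non-hub in $A$ would need $k$ other nodes of $A$ to point to. So $A$ is exactly the set of hubs, and step~2 finishes the proof.
\end{proof}

\begin{lemma}[Stability for Large $m$]\label{lem:large}
Let $m>\binom{d+1}2$, under LIFO or Global-Ordering. No state is network-stable. A miner-stable state exists if and only if $n-m\ge d/2$.
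\end{lemma}
\begin{proof}
Consider a miner-stable state with set of hubs $A$, and let $B=M\setminus A$. By Proposition~\ref{prop:structure}, exactly $k(k+1)/2$ edges leave $A$, and all end at non-miners. A non-miner receives at most $k$ of them, so $n-m\ge d/2$.

Let $p$ receive one of these edges. Then $p$ has an out-neighbor $w\notin A$. Since $|B|>k$ and $B$ points only to $A$, some $v\in B$ is not adjacent to $p$. Boost $v$ and let $p$ explore $v$. All of $B\setminus\{v\}$ explores $v$, so this set of at least two miners spans no edge of $G^+$. Thus $w$ is not a hub of $G^+$, and $p$ keeps its new edge. The state is not network-stable.

Conversely, suppose that $n-m\ge d/2$. We complete the construction of~\cite[Lemma~4.5]{KR}. Put a tournament on $K$ with all out-degrees at least $\lfloor(k-1)/2\rfloor$. Each node of $K$ has at most $\lceil d/2\rceil$ edges left, which we send to non-miners. The other miners point to all of $K$, and each non-miner points to $k$ miners outside $K$. The miners outside $K$ keep their edges by (d). The nodes of $K$ explore only non-miners, and by (a) they drop only non-miners. So the miner edges never change.
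\end{proof}

\subsection{Reachable Stability}\label{sec:reach}

We first show that, under Global-Ordering, every execution ends up anchored.

\begin{proposition}[Eventual Universal Core]\label{prop:anchor}
Suppose that the rule is Global-Ordering or that $m\le k$. In every recurrent state, the top $\min(k,m)$ miners are universal.
\end{proposition}
\begin{proof}
Call these miners $v_1,\dots,v_j$. In a given recurrent class, choose a state whose vector of in-degrees of $v_1,\dots,v_j$ is lexicographically largest. Suppose that $v_i$ is the first of them that is not universal, and let all its non-neighbors explore it. Then $v_1,\dots,v_i$ are hubs of $G^+$. All edges into them survive, by (c), or by (a) if $m\le k$. The vector increases, a contradiction. So $v_1,\dots,v_j$ are universal in this state. They remain so, since they never explore and never lose an in-edge.
\end{proof}

\begin{corollary}[Almost All Edges Stabilize]\label{cor:almost}
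Under LIFO or Global-Ordering, network stability is inevitable for $m\le d-1$. Under Global-Ordering, for every $m$ and every initial state, the process almost surely reaches a state in which all but at most $\binom d2$ edges are never dropped.
\end{corollary}
\begin{proof}
If $m\le k$, then in a recurrent state all miners are universal and all non-miners have score $m$. Only non-miners are explored. Under LIFO no old edge is dropped, by (b). Under Global-Ordering each change replaces a head by one of higher rank, which cannot happen within a recurrent class. If $m>k$, the recurrent states under Global-Ordering are anchored, and only the $\binom d2$ free edges can change.
\end{proof}

Under FIFO and Random, an edge into a hub can be lost once $m>d$, so in-degrees no longer measure progress. We instead track the miner edges of $G^+$. This graph can be held fixed, because a miner can explore the peer that it has just dropped.

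\begin{proposition}[Eventual Clique]\label{prop:clique}
Suppose that $m\le2d-1$ and the rule is FIFO or Random, or that $m\le d$ and the rule is any of the four. From every state, the miners form a clique within $n^{O(m^7)}$ expected rounds.
\end{proposition}
\begin{proof}
We steer the process to a clique in $O(m^6)$ rounds. In each round we prescribe only the relative order of the miners, the explorations of some miners, and the outcome of at most one tie. Miners with a prescribed exploration precede the other miners. The steering succeeds however the remaining choices fall.

Let $\Gamma$ be the graph that $G^+$ induces on the miners in the current round. In this proof, hubs and out-degrees refer to $\Gamma$. A miner is \emph{full} if its out-degree is $k+1$. We say that $x$ \emph{releases} $y$ if it drops $x\to y$. A miner that is not a hub must have explored, so it releases some node. A \emph{gain} is a round in which $\Gamma$ has more edges than in the round before.

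Suppose that a non-hub miner $x$ releases a non-miner. Then we can make the next round a gain: every miner that released a miner explores it again, and $x$ explores a miner not adjacent to it in $\Gamma$. Otherwise every non-hub miner releases a miner, and two moves are available for the next round.
\begin{itemize}
\item \emph{Repeat.} Every miner that released a miner explores it again. The other miners are hubs and have no miner left to explore, so $\Gamma$ is unchanged.
\item \emph{Redirect.} Do the same, except that one non-hub miner $u$, which released $y$, explores a miner $w$ not adjacent to it in $\Gamma$. This replaces $u\to y$ by $u\to w$. The only other possible change is an added edge $y\to u$, which makes the round a gain.
\end{itemize}
The tie-breaking rule enters only through the following property.
\begin{quote}
(R) If $x$ is full and all its out-neighbors are hubs, then with at most $k$ repeats we can make $x$ release any chosen out-neighbor.
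\end{quote}
Under Random, we prescribe the tie. Under FIFO, each repeated edge becomes the newest, so $x$ releases its out-neighbors cyclically. If $m\le d$, no miner is full and (R) is never needed. In particular, $k<m$ whenever we use it.

Since $m\le2k+1$, any set $S$ of miners spans at most $k|S|$ edges. Therefore
\begin{equation}\label{eq:avg}
\text{the miners reachable in $\Gamma$ from any given miner have average out-degree at most $k$.}
\end{equation}
Here reachability is along directed paths and includes the given miner.

\medskip\noindent\textbf{1. If some two miners are not adjacent in $\Gamma$, we can force a gain within $O(m^4)$ rounds.}
We take a gain as soon as one is available. Until then we use only repeats and redirects, so all out-degrees stay fixed.

Let $x$ be a non-hub miner, with set $W$ of out-neighbors in $\Gamma$. The following procedure, which we call \emph{preparing} $x$, turns all of $W$ into hubs. Take a non-hub $w\in W$, and let $Q$ be the set of hubs in $W$, so that $|Q|\le k$. Take a miner $u$ not adjacent to $w$. If $u$ releases a hub, then by (a) it is full and all its out-neighbors are hubs. Hence, using (R) if necessary, we can make $u$ release a miner outside $Q$. Now redirect $u$ to $w$. The nodes of $Q$ remain hubs, and $w$ gets one more neighbor. Continue until $w$ is a hub, and then pass to the next non-hub of $W$.

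Preparing $x$ takes $O(m^3)$ rounds. Each edge it adds has its head in $W$ and a tail other than $x$. So $x$ keeps its out-edges and remains a non-hub. If $x$ is not full, it has a non-miner out-neighbor in $G^+$. Once prepared, it releases a non-miner by (a), and we obtain a gain.

In general, take a shortest directed path $a_0\to\dots\to a_r$ in $\Gamma$ from a non-hub to a miner that is not full. Such a path exists by~\eqref{eq:avg}. We have just handled $r=0$. If $r\ge1$, then $a_0$ is full and $a_1,\dots,a_r$ are hubs. Prepare $a_0$, use (R) to make it release $a_1$, and redirect it to any non-adjacent miner. This makes $a_1$ a non-hub. Stop this sequence of moves as soon as one of $a_1,\dots,a_r$ becomes a non-hub. Only non-hubs are redirected, so the path $a_1\to\dots\to a_r$ is still present at that moment. The length of a shortest path has therefore decreased. After at most $m$ such stages we obtain a gain.

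\medskip\noindent\textbf{2. If $\Gamma$ is a tournament, we can force a clique within $O(m^3)$ rounds.}
Now all miners are hubs, and by (a) exactly the full miners release miners. If none is full, the miners form a clique at the end of the round.

Otherwise, by~\eqref{eq:avg}, there is a directed path from a full miner to a miner of out-degree at most $k-1$. Let $a_0\to\dots\to a_r$ be a shortest one. Its interior nodes have out-degree $k$. Use (R) to make $a_0$ release $a_1$. In the next round, let $a_1$ explore $a_0$, and let the full miners other than $a_0$ explore the miners they released. This reverses $a_0\to a_1$ and changes nothing else in $\Gamma$. If $r=1$, the number of full miners decreases. If $r>1$, then $a_1$ replaces $a_0$ as a full miner, and the shortest path gets shorter. After at most $m^2$ reversals, no miner is full.

\medskip
At most $\binom m2$ gains are needed, so the steering lasts $L=O(m^6)$ rounds. Given the past, a round follows its prescription with probability at least $1/(d\,m!\,n^m)$. From any state, a clique therefore forms within $L$ rounds with probability $n^{-O(m^7)}$. The bound on the expectation follows.
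\end{proof}

Under LIFO the miners can stabilize without forming a clique, and we need a different argument.

\begin{proposition}[Eventual Miner Stability under LIFO]\label{prop:lifo}
Under LIFO, miner stability is inevitable for $m\le d+2$.
\end{proposition}
\begin{proof}
Here $m\le k+3$. Fix a recurrent class $\mathcal C$; we find a miner-stable state in it. As before, let $F$ be the graph of non-adjacent pairs of miners. Call a state \emph{coverable} if $F$ has an orientation with all out-degrees at most one.

\medskip\noindent\textbf{1. $\mathcal C$ contains a coverable state.}
List the miners as $v_1,\dots,v_m$, and count the miner edges entering each. Choose $G\in\mathcal C$ for which this vector is lexicographically largest. If $F$ is empty we are done. Otherwise, boost the first non-hub $v=v_i$, and let $u$ be a miner that explores it. By (b), the old edges into $v_1,\dots,v_i$ survive. By maximality, $u$ drops its new edge. By (a), its $k$ old out-neighbors are hubs of $G^+$, as is $v$.

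Apart from these $k+1$ hubs and $u$, there is at most one miner $z$. So $uz$ is the only pair of $F$ that can be missing from $G^+$. Orient the other pairs as they were explored, and note that $v$ explored no miner. If $uz$ is missing, reverse $u\to v$ and orient $uz$ away from $u$. This shows that $G$ is coverable.

\medskip\noindent\textbf{2. A minimal coverable state has at most four non-hub miners.}
Now choose a coverable $G\in\mathcal C$ with $|F|$ smallest, and assume that $F$ is not empty. Let $B$ be the set of non-hub miners, let $b=|B|$, and take $x\in B$. Some orientation as above has $x$ as a tail: if $x$ is not one, reverse a pair at $x$. Prescribe the explorations given by this orientation. All miners are hubs of $G^+$, so no old miner edge is dropped, and the next state is coverable. By minimality, $x$ drops its new edge. By (a), \emph{all $k$ out-neighbors of $x$ in $G$ are miners}.

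Consequently, the $F$-degree of $x$ and the number of miner edges entering $x$ add up to $m-1-k\le2$. The set $B$ spans $\binom b2-|F|$ edges, and $|F|\ge b/2$. Summing over $B$ gives
\[
2b\ \ge\ 2|F|+\tbinom b2-|F|\ \ge\ b^2/2 .
\]
Hence $b\le4$, and if $b=4$ then $F$ consists of two disjoint pairs. If $b\le3$, then $F$ is a triangle or a star, where a single pair counts as a star.

\medskip\noindent\textbf{3. Each case yields a miner-stable state.}

\smallskip\noindent(Case 1: a triangle.) No miner edge enters $B$, so every miner edge ends at a hub and survives by (b). The nodes of $B$ have only miner out-edges, so they drop their new edges. The other miners cannot explore miners. The state is miner-stable.

\smallskip\noindent(Case 2: a star whose center $w$ has $k$ miner out-neighbors.) The set $M\setminus\{w\}$ is a clique, and the miners adjacent to $w$ are hubs. So every miner other than $w$ has score at most $m$. Suppose that an old miner edge $u\to y$ is dropped. By (b), $u$ explored a node of score less than $s(y)$.

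If $y\ne w$, the explored node is a hub of $G^+$, so either it or $u$ equals $w$. In the first case all miners are hubs of $G^+$, and in the second $y$ is already a hub. Both contradict (b). If $y=w$, then $w$ has at least $k+1$ miner neighbors. It misses at most one miner, so $s(w)\le m$. But $u$ is a hub and can explore only non-miners, again contradicting (b).

So no miner edge is dropped. The same argument applies in all later rounds, until and unless the miners form a clique. As $\mathcal C$ is recurrent, the miner edges are constant on it.

\smallskip\noindent(Case 3: two disjoint pairs $uv$ and $wx$.) All miners have score at most $m$, so a miner that explores a non-miner drops no miner edge. If $G$ is not miner-stable, consider a first round in which the miner edges change. Some node of $B$, say $u$, explores $v$ and drops an old miner edge. By (b), the head of that edge is not a hub of $G^+$; say it is $w$. Then neither of $w,x$ explored the other, so $u$ was the only miner to explore a miner. The next state has $F=\{uw,wx\}$, and $w$ still has $k$ miner out-neighbors. Case~2 applies to that state.
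\end{proof}

\begin{proposition}[Eventual Miner Stability under Global-Ordering]\label{prop:global}
Under Global-Ordering, miner stability is inevitable for $m\le d+1$. If every miner outranks every non-miner, it is also inevitable for $m=d+2$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:clique} covers $m\le d$. For larger $m$, all recurrent states are anchored by Proposition~\ref{prop:anchor}. So the only miner edges that can change lie within $R=M\setminus K$. If $|R|=2$, then an edge within $R$ completes a clique and stays forever. In a recurrent class it is thus always present or always absent.

Let $|R|=3$, with all miners ranked above all non-miners. Consider an old edge $u\to w$ within $R$, and let $w'$ be the third node of $R$. Since $s(w)\le m$, the edge survives if $u$ explores a non-miner. If $u$ explores $w'$, then $s(w')=s(w)$, so $w'$ replaces $w$ only if it has higher rank. Give the nodes of $R$ weights $1,2,3$ in increasing order of rank, and give each edge within $R$ the weight of its head. Every change of the miner edges strictly increases the total weight. No change can therefore occur in a recurrent class.
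\end{proof}

We now show that these ranges cannot be extended.

\begin{proposition}[Unreachable Stability]\label{prop:traps}
Under LIFO or Global-Ordering, the following hold.
\begin{enumerate}
\item[(i)] If $m\ge d$, some state cannot reach any network-stable state.
\item[(ii)] If $m\ge d+3$, some state cannot reach any miner-stable state. Under Global-Ordering this also holds for $m=d+2$ if some non-miner outranks some miner.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case we give an anchored state, and we show that in every state reachable from it an edge of the relevant kind can change. Recall that nodes with $f=0$ point only to $K$. The bound $n>2d^2$ supplies all the nodes that we choose.

\smallskip\noindent(Case 1: $m\ge k+3$.) Fix miners $y_1,y_2,y_3\notin K$. Let $f=1$ on a set $T$ of $\binom d2$ nodes that avoids them, with all free edges initially pointing to $y_1$. Fix $x\in T$. If $m\ge k+4$, choose $T$ and $x$ so that $x$ is a miner.

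In any reachable state, let $w$ be the head of the free edge of $x$. Two of the $y_i$, say $y$ and $y'$, are distinct from $w$ and not adjacent to it. This is clear if $w$ is one of the $y_i$, and otherwise it holds because $w$ has at most one free edge. Neither $y$ nor $y'$ is adjacent to $x$.

Boost $y$, and let $x$ and $w$ explore $y$. Since $y'$ also explores $y$, the nodes $w$ and $y'$ are not adjacent in $G^+$. So $w$ is not a hub, and $x$ keeps its edge to $y$ by (a). This proves (i) for $m\ge d+2$ and (ii) for $m\ge d+3$.

\smallskip\noindent(Case 2: $m=k+3$, Global-Ordering, and a non-miner $p$ outranks the lowest miner $z$.) Write $M\setminus K=\{x,y,z\}$. Let two nodes of $K$ point to $x$, so that $f(x)=2$, and let $f=1$ on $\binom d2-2$ non-miners other than $p$. Initially $x$ points to $y$ and $z$, and the other free edges point to $y$.

Consider any reachable state. If $x$ is not adjacent to one of $y,z$, then it has a non-miner out-neighbor. Boosting the missing miner then adds a miner edge. Otherwise $x$ points to both $y$ and $z$, and none of $x,y,z$ is adjacent to $p$. Boost $p$. Then $s(p)=s(y)=s(z)=m$, and $x$ drops $z$. This completes (ii).

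\smallskip\noindent(Case 3: $m=k+2$.) Write $M\setminus K=\{x,y\}$, with $x$ ranked above $y$. Let $f=1$ on $x$, on $y$, and on $\binom d2-2$ non-miners. The free edge of $x$ points to a non-miner with $f=0$, and all other free edges point to $x$. Then $x$ is a hub, and the edges into $x$ are kept forever by (d).

In every reachable state, the free edge of $x$ therefore ends at a non-miner $q$ with $f(q)=0$. Let $x$, $y$ and $q$ explore another non-miner $q'$ with $f(q')=0$. Then $s(q')=m$, while $s(q)>m$ because $q$ is not adjacent to $y$. So $x$ keeps its new edge.

\smallskip\noindent(Case 4: $m=k+1$.) Let $x$ be the miner outside $K$. Let $P$ be a set of $k-1$ non-miners that contains the highest-ranked non-miner $p$. The node of $K$ with $k$ edges leaving $K$ points to all of $P\cup\{x\}$, and the other edges leaving $K$ end in $P$. The single free edge of $x$ points to $p$. The free edges of $P$ initially point to nodes with $f=0$.

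The node $p$ has score $m$, and $x$ explores only non-miners. Under either rule, $x\to p$ is therefore kept forever. The set $K\cup\{x\}\cup P$ has $2k^2$ out-edges but only $k(2k-1)$ pairs. So in every reachable state some edge $u\to q$ leaves it, and necessarily $u\in P$ and $f(q)=0$. Choose $q'$ with $f(q')=0$ that is not adjacent to $u$, and let $u$, $x$ and $q$ explore $q'$. Then $s(q')=m$, while $s(q)>m$ because $q$ is not adjacent to $x$. So $u$ keeps its new edge. This completes (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For FIFO and Random, combine Propositions~\ref{prop:fifo} and~\ref{prop:clique}. For LIFO and Global-Ordering, existence is settled by Corollary~\ref{cor:almost} for $m<d$, by Lemma~\ref{lem:construct} for $d\le m\le\mu$, and by Lemma~\ref{lem:large} for $m>\mu$. The conditions for inevitability are sufficient by Corollary~\ref{cor:almost} and Propositions~\ref{prop:lifo} and~\ref{prop:global}. They are necessary by Proposition~\ref{prop:traps}.
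\end{proof}

\subsection{Time to Stability}\label{sec:time}

The exponent of $n$ in Proposition~\ref{prop:clique} must grow with $m$. The reason is that a core of non-miners can keep the miners apart until nearly all of them explore the same node at once.

\begin{proposition}[Slow Stabilization]\label{prop:slow}
Fix $d\ge3$, $m\ge3$ and any of the four rules. As $n\to\infty$, there are initial states from which the expected time to reach a miner-stable state is $\Omega(n^{m-2})$.
\end{proposition}
\begin{proof}
Fix disjoint sets $P$ and $T$ of non-miners, with $|P|=k$ and $|T|=\binom d2$. Let $\mathcal S$ be the set of states in which all nodes of $P$ are universal and each node of $T$ receives one of the $\binom d2$ edges leaving $P$. Such states are constructed like anchored states, with $P$ in place of $K$. In them the miners are pairwise non-adjacent. A node of $T$ is adjacent to at most one miner, and a non-miner outside $P\cup T$ to none. No state of $\mathcal S$ is miner-stable, since boosting a miner creates miner edges.

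The nodes of $P$ have score $m$. If every other node has score greater than $m$, no edge into $P$ is dropped and the next state lies in $\mathcal S$. To leave $\mathcal S$, one of the following must therefore occur: a miner gets at least $m-2$ new miner neighbors in $G^+$; a node of $T$ gets at least $m-1$; or one of the remaining non-miners gets $m$.

Nodes outside $P$ have degree $O(1)$ in $G$. Let $E$ be the event that some node is explored at least $n/4$ times in the round. Until $E$ occurs, each exploring node has at least $n/2$ choices, for large $n$. So any $j$ specified explorations all take place by that time with probability at most $(2/n)^j$. A union bound gives $\Pr[E]\le n2^n(2/n)^{n/4}$. The probability of leaving $\mathcal S$ in one round is thus at most
\[
\Pr[E]+O(n^{-(m-2)})+O(n^{-(m-1)})+n\cdot O(n^{-m})=O(n^{-(m-2)}).
\]
This bound is uniform over $\mathcal S$, and the claim follows.
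\end{proof}

\section{Discussion}

The tie-breaking rule affects existence and convergence in opposite ways. LIFO and Global-Ordering protect a core of hubs. This permits stable networks with quadratically many miners, but it can also freeze the core's own edges in positions from which stability is unreachable. FIFO and Random let those edges be rearranged. They admit only the clique as a stable graph of miners, and they reach it whenever it is feasible.

Several questions remain. We do not know whether, under LIFO, all but $O(d^2)$ edges stabilize for every $m$, as they do under Global-Ordering. Our bounds on the exponent of the stabilization time, $m-2$ and $O(m^7)$, are far apart. The negative results use specially chosen initial states, so they do not describe what typically happens from a random topology. Finally, our arguments rely on nodes of very large in-degree, and the thresholds under an inbound cap remain open.

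\end{document}
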